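# Walk where you were trained: Percolation and Parallel Sampling with Learned Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine, up to logarithmic factors, how many unmasking rounds a masked diffusion model (MDM) needs when all that is known about its denoiser is the training loss. With a perfect denoiser, the answer for a Markov field is the treedepth of its dependency graph, which bisection attains for random walks. Such schedules use masks that training almost never produces, and they can fail completely at exponentially small excess loss.

We prove that, for every dependency graph, treedepth is replaced by a *percolation width*. The upper bound comes from a new training-free sampler. Its masks are distributed almost exactly like training masks, yet it never reveals two dependent tokens together. For every first-order walk of length $L$ and every denoiser, it has KL error at most $1+\delta$ times the excess loss after $O(\delta^{-1}\log^2L)$ calls, with no mixing assumption. For walks of fixed order $k\ge2$, the answer jumps to $\widetilde\Theta(L^{1-1/k})$, even with remasking, and every black-box algorithm needs polynomially many calls.

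## 1 Introduction

MDMs fill in a masked sequence using a denoiser that predicts each missing token from the visible ones [SAS+24, ONX+25]. One call can reveal many tokens, at a price. If round $r$ reveals the block $B_r$ given the positions $U_r$, the output law $\widetilde\nu$ satisfies [BGS+25]

$$
\mathrm{KL}(\nu\|\widetilde\nu)\le\underbrace{\mathbb E\sum_r\sum_{i\in B_r}\mathrm{KL}\big(\nu(X_i\mid X_{U_r})\,\|\,p_i(\cdot\mid X_{U_r})\big)}_{\text{denoiser error}}+\underbrace{\mathbb E\sum_r\mathrm{TC}_\nu(X_{B_r}\mid X_{U_r})}_{\text{dependence error}}.\tag{1}
$$

Here $\nu$ is the target, $p$ is the denoiser, and TC is conditional total correlation.

Bansal, Cho, Kumar, Sanghavi and Sarkar [BCK+26] showed that bisection removes the second term for order-$k$ random walks in $O(k(1+\log(L/k)))$ rounds. Tsui, Gu and Liu [TGL26] identified treedepth as the corresponding quantity for general dependency graphs. Both results take the denoiser to be exact. The effect of denoiser error is the first open direction in [BCK+26].

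This error is not a small correction. Training controls only its average over uniformly random masks, the *excess loss* $\mathcal E(p)$. For $L=2^j-1$, the last call of bisection sees exactly the even positions. Suppose that on this one mask the denoiser gives an invalid symbol probability $1/2$, and that it is otherwise exact. Then $\mathcal E(p)=2^{-L+O(\log L)}$, but bisection almost always returns an invalid walk.

One-at-a-time unmasking in random order does guarantee $\mathrm{KL}\le\mathcal E(p)$, but it takes $L$ calls. Random batches keep the masks familiar, but they reveal dependent tokens together. The two terms in (1) therefore seem to require different schedules. We ask:

*How few rounds suffice if accuracy has to follow from the training loss alone?*

**Contributions.**

**1. A characterization for every dependency graph.** Let $R_2(G)$ be the fewest unmasking rounds that guarantee $\mathrm{KL}\le2\mathcal E(p)$ for all denoisers and all targets that are Markov on $G$. Theorems 1 and 2 give

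$$
\Omega\big(\lambda(G)/\log L\big)-O(\log L)\ \le\ R_2(G)\ \le\ O\big(\lambda(G)\log L\big),
$$

where $\lambda(G)$ measures the clusters left after deleting random vertices of $G$.

**2. A sampler that controls both errors.** Our schedule depends only on $G$ and $\delta$. For *every* target, its error is at most $(1+\delta)\mathcal E(p)$ plus $\delta$ times the KL distance to the nearest Markov field on $G$.

**3. A dichotomy for walks.** First-order walks remain polylogarithmic. From order two onward, trained denoisers can require exponentially more calls than perfect ones.

| Dependency structure | Perfect denoiser | Only the loss is known |
|---|---|---|
| First-order walk | $\Theta(\log L)$ | $O(\log^2L)$ and $\Omega(\log^2L/\log\log L)$ |
| Order-$k$ walk, fixed $k\ge2$ | $\Theta(\log L)$ | $\widetilde\Theta(L^{1-1/k})$ |
| Complete binary tree | $\Theta(\log L)$ | $\widetilde\Theta(L)$ |
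| Square grid | $\Theta(\sqrt L)$ | $\widetilde\Theta(L)$ |

**4. Lower bounds beyond unmasking.** The exponent $1-1/k$ survives remasking and rejection of draws. Half of this exponent holds against every algorithm with black-box access to the denoiser (Theorem 4).

## 2 Preliminaries on training masks and samplers

Throughout, $L\ge3$, logarithms are natural, and $\nu$ is a law on $V^L$ with $V$ finite. We identify a *mask* with its set $U\subseteq[L]$ of revealed positions. An assignment $x_U$ is *valid* if $\nu(x_U)>0$. Following [BCK+26], the *coherence* of a sampler is the probability that its output is valid. Note that $\mathrm{KL}(\nu\|\widetilde\nu)\ge\log(1/\text{coherence})$.

**Training loss.** A *denoiser* is an arbitrary family of distributions $p_i(\cdot\mid x_U)$, $i\notin U$. One call returns all of them for one context $x_U$. Put

$$
\Delta_p(U,i)=\mathbb E_{X\sim\nu}\,\mathrm{KL}\big(\nu(X_i\mid X_U)\,\|\,p_i(\cdot\mid X_U)\big).
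$$

Give each position an independent rate-one exponential clock, and let $\Pi_u$ be the set of positions whose clocks ring by time $u$. The standard MDM objective, the negative ELBO, equals $H(\nu)+\mathcal E(p)$ [SAS+24, ONX+25], where

$$
\mathcal E(p)=\sum_U\sum_{i\notin U}w(U)\Delta_p(U,i),\qquad w(U)=\frac{|U|!\,(L-|U|-1)!}{L!}=\int_0^\infty\Pr(\Pi_u=U)\,du.\tag{2}
$$

The weight $w(U)$ is also the probability that, in a uniformly random order, the predecessors of a given $i\notin U$ are exactly $U$.

**Dependency graphs.** Let $G$ be a graph on the positions $[L]$. This is not the graph on which a walk moves. The *clusters* of a mask $U$ are the components of $G-U$. A law is *$G$-Markov* if, for every $U$, the tokens in distinct clusters are mutually independent given $X_U$.

Let $G_k$ join positions at distance at most $k$. The $G_k$-Markov laws are exactly the order-$k$ Markov chains, which we call order-$k$ walks. Appending the position to each token makes such a chain time-homogeneous.

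**Schedules.** A *schedule* is a chain $\emptyset=U_0\subseteq\dots\subseteq U_R=[L]$, with blocks $B_r=U_{r+1}\setminus U_r$. It is *separating* if each $B_r$ has at most one position in each cluster of $U_r$. By the chain rule, a separating schedule run with the exact conditionals of a $G$-Markov law outputs that law.

**Samplers.** We consider three increasingly general classes.

- An *unmasking sampler* calls the denoiser on all revealed tokens, chooses $B_r$, and then draws those tokens independently from the answer. Its choice may use everything seen so far and private randomness.
- A *drawing sampler* may draw up to $e^{L/2}$ tokens in total from the answers it has received. It assembles each query, and its output, from any of its earlier draws, each kept at its own position. This allows remasking, rejection of draws, and multiple particles.
- A *black-box algorithm* may submit any contexts and do any computation. It knows $V$ and $G$, but not $\nu$.

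## 3 Understanding trained denoisers via percolation

**Definition 1 (Certified depth).** For $C\ge1$, let $R_C(G)$ be the least $R$ for which some unmasking sampler with at most $R$ rounds satisfies $\mathrm{KL}(\nu\|\widetilde\nu)\le C\,\mathcal E(p)$ for every $G$-Markov $\nu$ and every denoiser $p$.

**Definition 2 (Percolation width).** Let $\chi_u$ be the size of the largest cluster of $\Pi_u$, or zero if there is none. Then $\lambda(G)$ is the least $\lambda\ge\log L$ such that

$$
\Pr(u\chi_u>\lambda)\le L^{-6}\quad\text{for every }u>0.
$$

Informally, $u\chi_u$ counts the tokens that random-order decoding would place in a single cluster while the time doubles.

**Theorem 1 (Percolation width is necessary).**

(a) *There is an absolute constant $c>0$ such that, for every $G$ and $C\ge1$,*

$$
R_C(G)\ge\frac{c\,\lambda(G)}{C^2\log L}-\log(CL).
$$

*This holds already for a vocabulary of three symbols.*

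(b) *Let $G$ be connected with maximum degree $d$. Let $\eta\in(0,1]$ and $\sigma=\log(L/\eta)$. There are a $G$-Markov target and a denoiser with $\mathcal E(p)\le\eta$ on which every unmasking sampler with at most $c_d\lambda(G)/\sigma-\sigma$ rounds has coherence at most $2e^{-L/2}$. Here $c_d>0$ depends only on $d$.*

The obstruction is the boundary of a cluster. All revealed neighbors of a cluster were connected through it when they were sampled, so a separating schedule revealed them in different rounds. Typical training masks of a suitable density have a cluster with a large boundary. A fast sampler must therefore either reveal dependent tokens together or use masks that the loss barely constrains.

Part (b) shows that, on bounded-degree graphs, even a superpolynomially small loss does not remove the obstruction. The proof is in Appendix B.

## 4 A new family of quantile samplers

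The loss (2) sees one mask at a time. It does not constrain how successive masks are coupled, and we use this freedom.

Fix a region bounded by revealed positions. Under $\Pi_u$, the number of revealed tokens inside it is binomial. Independent clocks sometimes raise this count by two in one round. The quantile coupling of the same two binomial laws raises it by at most one, except in a far tail.

Write $F_{n,v}$ for the distribution function of $\mathrm{Bin}(n,1-e^{-v})$.

**Algorithm 1 (Quantile schedule).** The inputs are $G$, $\delta\in(0,1]$, and $\lambda=\lambda(G)$ or any upper bound on it.

1. Set $\gamma=\delta/(40\lambda)$ and $R=\lceil\log(5L^5\log L)/\log(1+\gamma)\rceil$. If $R\ge L$, return a uniformly random one-at-a-time schedule.
2. Draw $\xi$ uniformly from $[0,1)$, set $u_r=L^{-5}(1+\gamma)^{r+\xi}$, and draw $U_0\sim\Pi_{u_0}$.
3. For $r=0,\dots,R-1$, put $s=u_r/2$ and $h=\gamma u_r$, and build $U_{r+1}$ from $U_r$ as follows.
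   - Form an *anchor set* $A$ by keeping each element of $U_r$ independently with probability $1/(1+e^{-s})$.
   - Independently for each cluster $K$ of $A$, let $n=|K|$ and $j=|K\cap U_r|$. Draw $\theta$ uniformly from $(F_{n,s}(j-1),F_{n,s}(j)]$, and let $j'=\min\{a:F_{n,s+h}(a)\ge\theta\}$. Add $j'-j$ uniformly chosen positions of $K\setminus U_r$.
   - Call the step *regular* if every such $K$ has $sn\le\lambda$ and $j\le8\lambda$.
4. Return the schedule if $U_0=\emptyset$, $U_R=[L]$, and all steps are regular. Otherwise restart from step 2.

The schedule is drawn before any denoiser call, and a restart has probability at most $4L^{-4}$. The *quantile sampler* unmasks along this schedule. Let

$$
D_G(\nu)=\inf\{\mathrm{KL}(\nu\|\mu):\mu\text{ is }G\text{-Markov}\}.
$$

**Theorem 2 (Percolation width is sufficient).** *Algorithm 1 returns a separating schedule with $O(\delta^{-1}\lambda\log L)$ rounds. For every vocabulary, every target $\nu$ and every denoiser $p$, the quantile sampler satisfies*

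$$
\mathrm{KL}(\nu\|\widetilde\nu)\le(1+\delta)\,\mathcal E(p)+\delta\,D_G(\nu).
$$

The proof, in Appendix C, shows that no prediction task $(U,i)$ is used more than $1+\delta$ times as often as in training. The guarantee needs no consistency between the denoiser's answers, no mixing, and no lower bound on token probabilities.

For the edgeless graph, $D_G$ is the total correlation. Theorem 2 then recovers the known total-correlation rates [CCL25, ZC26] up to logarithmic factors. The path $G_1$ has width of the same order, and there $D_{G_1}(\nu)=\sum_iI(X_i;X_{<i-1}\mid X_{i-1})$. Thus the first-order part of the dependence costs nothing.

## 5 Implications for random walks and beyond

**Corollary 3.** *On order-$k$ walks, the quantile sampler achieves $\mathrm{KL}\le(1+\delta)\mathcal E(p)$ using*

$$
O(\delta^{-1}\log^2L)\text{ calls if }k=1,\qquad O_k\big(\delta^{-1}L^{1-1/k}\log^{1+1/k}L\big)\text{ calls if }k\ge2.
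$$

*For $L\ge5$, the same number of calls samples endpoint-conditioned bridges. Averaged over $(X_1,X_L)\sim\nu$, the KL error is at most $(1+\delta)\binom L2\mathcal E(p)$, where $\mathcal E(p)$ is the unconditional excess loss.*

**Theorem 4 (Lower bounds for walks).** *Fix $k$, let $L$ be sufficiently large, and let $\eta\in(0,1]$ satisfy $\sigma:=\log(L/\eta)\le L^{1/5}$. For each sampler below, there are an order-$k$ walk and a denoiser with $\mathcal E(p)\le\eta$ on which its coherence is at most $2e^{-L/2}$:*

(a) *for $k=1$, any unmasking sampler with at most $c\log^2L/\log\log L$ rounds;*

(b) *for $k\ge2$, any drawing sampler with at most $c_k(L/\sigma)^{1-1/k}$ calls;*

(c) *for $k\ge2$, any black-box algorithm with at most $c_k(L/\sigma)^{(1-1/k)/2}$ calls.*

A separator for an order-$k$ walk consists of $k$ consecutive tokens. For $k=1$, every revealed token is a separator. For $k\ge2$, a typical training mask has almost no separators until it holds about $L^{1-1/k}$ tokens, and generation is nearly sequential up to that point. Part (c) shows that computing with the returned probabilities cannot remove the polynomial cost. The proofs are in Appendix D.

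The remaining rows of the table follow from Theorem 1(a) and the trivial bound $R_C\le L$.

- **Binary trees.** In a complete binary tree with $j$ levels, take $u=1/(2j)$. Each vertex lies in the root's cluster with probability at least $e^{-1/2}$. Hence $\Pr(\chi_u>L/4)>1/3$ and $\lambda\ge L/(8j)$.
- **Grids.** For a small constant $u$, one cluster covers half of the square grid with probability tending to one [DP96]. Hence $\lambda=\Omega(L)$.

## 6 Conclusion and future directions

With a perfect denoiser, parallel depth is set by the best separators of the dependency graph. When only the standard training loss is known, it is set by the separators that random masks happen to contain.

The lower bounds concern the worst denoiser with a given loss, so they do not say that a particular network fails. They show that faster guarantees must use something more, such as an inductive bias or a different distribution of training masks. Theorems 1(b) and 4 also use very large vocabularies.

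Three gaps remain: a polylogarithmic factor for general graphs, a factor $\log\log L$ for first-order walks, and a factor of two in the exponent for black-box algorithms. We also do not know how much remasking helps on trees.

---

**Appendix organization.**

- **Appendix A** discusses related work.
- **Appendix B** proves Theorem 1.
- **Appendix C** proves Theorem 2.
- **Appendix D** proves Corollary 3 and Theorem 4.

## A Related work

**Separator schedules.** The closest results are [BCK+26] and [TGL26]. Wen et al. [WLLL26] determine the depth of several families for deterministic adaptive rules. Their extension to learned denoisers assumes accuracy on the contexts that the schedule visits. Their lower bounds come from dependence alone, whereas ours apply to targets that are easy for a perfect denoiser.

**Random schedules and mixing sources.** The analyses in [LZ25, CCL25, ZC26, Wai26] choose positions uniformly at random and optimize batch sizes. Bounds through total or dual total correlation scale linearly in $L$ for a fixed nondegenerate stationary chain. Sheriff [She26] gives end-to-end guarantees for learned denoisers and dilated schedules under conditional mixing, which we do not assume.

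**Mask mismatch.** The difference between training and inference masks is well known [SSE22, KSK+25]. The methods of [SSE22, P+25, KGA+26] address it by changing the training. We keep the standard loss and determine what it can certify.

**Tools.** Quantile coupling is classical, and [AHS11] studies nonstandard couplings of nested Poisson processes for a different purpose. Appendix B uses the sprinkling argument of [BT87] and a one-sided concentration inequality of the type in [Tal95]. Random affine constraints and Reed–Solomon codes appear in the oracle lower bounds of [AGR24] and [CCL25].

## B Deferred proofs from Section 3

For a family $\mathcal B$ of masks other than $[L]$, define its training weight by

$$
W(\mathcal B)=\sum_{U\in\mathcal B}(L-|U|)\,w(U)=\sum_{U\in\mathcal B}\binom L{|U|}^{-1}.
$$

Let $\Pr_t$ include each position independently with probability $t$. Since $m$ is a mode of $\mathrm{Bin}(L,m/L)$,

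$$
W(\mathcal B)\le(L+1)\sum_{m<L}\Pr\nolimits_{m/L}(U\in\mathcal B,\ |U|=m).\tag{3}
$$

Write $\lambda=\lambda(G)$. If $\lambda\ge2\log L$, minimality in Definition 2 gives a time $u$ with

$$
\Pr(\chi_u>n)>L^{-6},\qquad n:=\lambda/(2u).\tag{4}
$$

Necessarily $n<L$. Also $u<7\log L$, because $\Pr(\chi_u>0)\le Le^{-u}$.

### B.1 Cluster boundaries

Call a mask *$R$-narrow* if each of its clusters has at most $R$ revealed neighbors.

**Lemma 5.** (i) *Every mask of a separating schedule with at most $R$ rounds is $R$-narrow.*

(ii) *Under $\Pr_t$, except with probability $Le^{-at/8}$, every cluster of size at least $a$ has more than $at/2$ revealed neighbors.*

*Proof.* (i) Suppose two neighbors of a cluster $K$ were revealed in the same earlier round. At that round they lay in one cluster, through $K$. This is forbidden.

(ii) Explore the cluster of a fixed vertex. Test that vertex, and then repeatedly test an untested neighbor of the masked vertices found so far. Each test finds a revealed position independently with probability $t$. If the cluster has size at least $a$, there are at least $\lceil a\rceil$ tests, and every revealed position found is a neighbor of it. Apply the Chernoff bound to the first $\lceil a\rceil$ tests, and take a union bound over the starting vertex. ∎

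### B.2 Proof of Theorem 1(a)

**Lemma 6.** *Suppose every separating schedule with at most $R_C(G)$ rounds reveals at least $m$ positions from masks in $\mathcal B$. Then $W(\mathcal B)\ge m/(2C)$.*

*Proof.* Let $V=\{0,1,\bot\}$. On $\{0,1\}^L$, let $\nu(x)\propto z^{\sum_ix_i}\prod_{ij\in E(G)}2^{x_ix_j}$, with $z>0$ so small that $\nu(\mathbf 0)\ge1/2$. This law is $G$-Markov. It is log-supermodular, as are its conditionals. Hence increasing functions are nonnegatively correlated, and conditional means increase with the conditioned values [FKG71].

Given $X_U=\mathbf 0$, two positions $i,j$ of one cluster have strictly positive covariance. To see this, condition further on everything off a shortest path from $i$ to $j$ in the cluster. The two conditional means are increasing functions, so their covariance is nonnegative. The path is conditionally a two-state Markov chain with positive correlation across each edge. These correlations multiply, so the conditional covariance is positive.

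It follows that there is $\beta>0$ such that every schedule satisfies

$$
\prod_r\prod_{i\in B_r}\nu(X_i=0\mid X_{U_r}=\mathbf 0)\ \begin{cases}=\nu(\mathbf 0)&\text{if it is separating,}\\ \le\nu(\mathbf 0)-\beta&\text{otherwise.}\end{cases}
$$

Let $p^\theta_i=(1-\theta)\nu(X_i\mid x_U)+\theta\delta_\bot$ on valid contexts with $U\in\mathcal B$, and let $p^\theta$ be exact on other valid contexts. Then $\mathcal E(p^\theta)=W(\mathcal B)\log\frac1{1-\theta}$.

Run a sampler attaining $R_C(G)$ with $p^\theta$. Let $S$ be the random schedule it follows when every draw is forced to be $0$. The last display gives

$$
\widetilde\nu(\mathbf 0)\le\nu(\mathbf 0)-\beta\Pr(S\text{ is not separating}).
$$

As $\theta\to0$, the KL error tends to zero. By Pinsker's inequality, $\Pr(S\text{ is separating})\to1$.

Order the draws by round and then by position. Fix the sampler's private randomness so that $S$ is separating. For each position revealed from a mask in $\mathcal B$, consider the event that its draw is the first nonzero one and equals $\bot$. These events are disjoint, and each has probability at least $\theta(1-\theta)^L\nu(\mathbf 0)$. Therefore

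$$
C\,W(\mathcal B)\log\tfrac1{1-\theta}\ge\mathrm{KL}(\nu\|\widetilde\nu)\ge\Pr(\bot\text{ is output})\ge\tfrac m2\,\theta(1-\theta)^L\Pr(S\text{ is separating}).
$$

Divide by $\theta$ and let $\theta\to0$. ∎

Now let $R=R_C(G)$, and suppose that $\lambda>c^{-1}C^2(R+\log(CL))\log L$ with $c$ small. Take $u,n$ from (4), and set

$$
\epsilon=\frac1{30C},\qquad N=\lceil7\epsilon^{-1}\log L\rceil,\qquad v_1=u/N\le\epsilon.
$$

The set $\Pi_u$ is distributed as a union of $N$ independent copies of $\Pi_{v_1}$. Having a cluster larger than $n$ is preserved when the revealed set shrinks. So $\Pr(\chi_v>n)\ge L^{-6/N}\ge1-\epsilon$ for all $v\le v_1$.

For $v\in[\epsilon v_1,v_1]$, the density $t=1-e^{-v}\ge v/2$ satisfies

$$
nt\ge\frac{\epsilon^2\lambda}{32\log L}\ge16\big(R+\log(L/\epsilon)\big).\tag{5}
$$

By Lemma 5(ii), $\Pi_v$ is then $R$-narrow with probability at most $2\epsilon$.

Let $m=Lv_1/4$, and let $\mathcal B$ consist of the $R$-narrow masks of size less than $m$. By Lemma 5(i), the hypothesis of Lemma 6 holds. By (2),

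$$
W(\mathcal B)=\int_0^\infty\mathbb E\big[(L-|\Pi_v|)\,\mathbf 1\{\Pi_v\in\mathcal B\}\big]\,dv.
$$

The range $v\le v_1$ contributes at most $3\epsilon Lv_1=12\epsilon m$. The rest is at most the expected number of clocks that ring after time $v_1$ while fewer than $m$ have rung. That number is at most

$$
\lceil m\rceil\Pr(|\Pi_{v_1}|<m)\le2m\,e^{-Lv_1/16}\le2\epsilon m,
$$

by the Chernoff bound, $Lv_1\ge nt$, and (5). Thus $W(\mathcal B)\le14\epsilon m<m/(2C)$, contradicting Lemma 6. ∎

### B.3 Proof of Theorem 1(b)

**Lemma 7.** *For every $G$ and $\mathcal B$, there are a $G$-Markov target and a denoiser with $\mathcal E(p)=L\,W(\mathcal B)$ that have the following property. For every drawing sampler, except with probability $2e^{-L/2}$:*

1. *Every draw from a call whose context is invalid, or whose mask lies in $\mathcal B$, is an invalid symbol $\bot$.*
2. *No valid assignment contains two draws from one call at distinct positions of one cluster of that call's mask.*

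*In particular, outside this event an unmasking sampler has valid output only if its schedule is separating and avoids $\mathcal B$.*

*Proof.* Give each nonempty connected set $P\subseteq[L]$ an independent uniform label $Y_P\in[q]$, where $q=\lceil e^{2L}\rceil$. Put $X_i=(Y_P)_{P\ni i}$. Conditioning on $X_U$ fixes the labels of sets meeting $U$. Every other connected set lies inside one cluster, so the law is $G$-Markov.

On invalid contexts, the denoiser returns $\delta_\bot$. On valid contexts with mask in $\mathcal B$, it returns $e^{-L}\nu(X_i\mid x_U)+(1-e^{-L})\delta_\bot$. Elsewhere it is exact. Its excess loss is $L\,W(\mathcal B)$.

Property 1 fails with probability at most $e^{L/2}e^{-L}$. Two draws from an exact answer in the same cluster $K$ carry independent uniform values of $Y_K$, and validity requires these to agree. So property 2 fails with additional probability at most $e^L/q$. ∎

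**Lemma 8 (cf. [Tal95]).** *Let $\mathcal A$ be a nonempty family of masks closed under taking subsets, and let $\rho(U)=\min\{|S|:U\setminus S\in\mathcal A\}$. If $2t\le t'<1$, then $\mathbb E_t\,2^{\rho}\le1/\Pr_{t'}(\mathcal A)$.*

*Proof.* We induct on the number of coordinates, the case of none being trivial. Consider the sections of $\mathcal A$ in which the last coordinate is absent and present. Let their $\Pr_{t'}$-measures be $P_0$ and $xP_0$, with $x\in[0,1]$. If the last coordinate is present, we may either delete it or keep it. Induction gives

$$
\mathbb E_t2^\rho\le\frac{1-t+t\min(2,1/x)}{P_0}\le\frac{1+2t(1-x)}{P_0}\le\frac1{P_0(1-t'(1-x))}=\frac1{\Pr_{t'}(\mathcal A)}.\qquad∎
$$

Let $R=\lfloor c_d\lambda/\sigma-\sigma\rfloor$. We may assume $R\ge1$, and we have $\lambda\ge\sigma(R+\sigma)/c_d$. Take $u,n$ from (4).

At most $(ed)^a$ connected sets of size $a$ contain a given vertex. If $u\ge2\log(ed)$, this gives $\Pr(\chi_u>n)\le Le^{-\lambda/4}$, contradicting (4) for small $c_d$. Hence $u<2\log(ed)$. The density $t'=1-e^{-u}\ge u/(1+u)$ therefore satisfies $nt'\ge\lambda/(6d)$.

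Let $\mathcal B$ consist of the $R$-narrow masks with $|U|/L\in[t'/(2d+2),\,t'/2]$. Since $G$ is connected, a separating schedule has $|U_{r+1}|\le\max\{1,(d+1)|U_r|\}$. It cannot skip this range of sizes. By Lemma 5(i), it visits $\mathcal B$ if it has at most $R$ rounds.

Fix a density $t$ in the range, and put $s=\lceil30\sigma\rceil\le n/2$. By Lemma 8 and (4), except with $\Pr_t$-probability $2^{-s}L^6$, hiding at most $s$ revealed positions creates a cluster larger than $n$. Revealing them again cuts it into at most $ds$ pieces. So $U$ has a cluster of size at least $a=n/(2ds)$.

For small $c_d$ we have $at\ge100(R+\sigma)$. By Lemma 5(ii), $U$ is $R$-narrow with probability at most $2^{-s}L^6+Le^{-12\sigma}\le2\eta L^{-11}$. Then (3) gives $W(\mathcal B)\le\eta/L$, and Lemma 7 finishes the proof. ∎

## C Deferred proofs from Section 4

**Lemma 9 (One step).** *Condition on $\xi$, and suppose $U_r\sim\Pi_{u_r}$. Then:*

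1. *$U_{r+1}\supseteq U_r$ and $U_{r+1}\sim\Pi_{u_{r+1}}$.*
2. *The step is irregular with probability at most $2L^{-6}$.*
3. *Given any regular pair $(U_r,A)$, the step adds at most one position in each cluster of $U_r$. It adds each $i\notin U_r$ with probability between $he^{-\delta/20}$ and $he^{9\delta/20}$.*

*Proof.* (1) We have $A\sim\Pi_s$. Given $A$, each other position lies in $U_r$ independently with probability $1-e^{-s}$. So in each cluster $K$ of $A$, the count $j$ has distribution function $F_{n,s}$, and $\theta$ is uniform on $(0,1]$. Thus $j'$ has distribution function $F_{n,s+h}$. Moreover $j'\ge j$, because $F_{n,s+h}\le F_{n,s}$.

By symmetry, $K\cap U_{r+1}$ is uniform given its size. Hence each non-anchor lies in $U_{r+1}$ independently with probability $1-e^{-s-h}$. Averaging over $A$ gives $\Pi_{2s+h}=\Pi_{u_{r+1}}$.

(2) By Definition 2, some cluster has $sn>\lambda$ with probability at most $L^{-6}$. Otherwise each $j$ is binomial with mean at most $\lambda$. Then $\Pr(j>8\lambda)\le(e/8)^{8\lambda}\le L^{-8}$, and there are at most $L$ clusters.

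(3) Fix $K$, and drop $n$ from the subscripts. Let $f_v$ be the mass function of $F_v$. Since $\partial_vF_v(a)=-(n-a)f_v(a)$,

$$
\phi(a):=\frac{F_s(a)-F_{s+h}(a)}{f_s(a)}=(n-a)\int_s^{s+h}\Big(\frac{1-e^{-v}}{1-e^{-s}}\Big)^ae^{-(n-a)(v-s)}\,dv.
$$

By concavity of $1-e^{-v}$, the integrand lies in $[e^{-nh},e^{ah/s}]$. Regularity gives $nh\le2\gamma\lambda=\delta/20$. For $a\le j+1\le9\lambda$, it also gives $ah/s\le9\delta/20$. In particular $\phi(a)<1$ for these $a$.

If $j=n$, nothing is added. If $j<n$, then

$$
F_{s+h}(j+1)=F_s(j+1)-\phi(j+1)f_s(j+1)\ge F_s(j)\ge\theta,
$$

so $j'\le j+1$. Moreover, $j'=j+1$ with probability exactly $\phi(j)$. Each position of $K\setminus U_r$ is therefore added with probability $\phi(j)/(n-j)$, which lies in the stated range. Finally, $A\subseteq U_r$, so each cluster of $U_r$ lies inside one cluster of $A$. ∎

**Lemma 10 (Coverage).** *Let $a(U,i)$ be the probability that the returned schedule reveals $i$ from the mask $U$. There are numbers $b(U,i)\ge0$ with $\sum_{U,i}b(U,i)\le\delta/2$ such that*

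$$
(1-\delta/20)\,w(U)-b(U,i)\le a(U,i)\le(1+\delta)\,w(U).
$$

*Proof.* If $R\ge L$, then $a=w$. Otherwise $L>1/\gamma\ge40/\delta$.

Consider one trial, before the test in step 4. We have $u_0\le2L^{-5}$ and $u_R\ge5\log L$. By Lemma 9, the trial is rejected with probability at most

$$
2L^{-4}+L^{-4}+2RL^{-6}\le4L^{-4}.
$$

Let $\bar a(U,i)$ be the probability that the trial adds $i$ to $U$ in a regular step. Let $\pi^*_u(U)\le\Pr(\Pi_u=U)$ be the probability that a step at time $u$ starts at $U$ and is regular.

Averaging over $\xi$ turns the sum over $r$ into an integral with density $1/(u\log(1+\gamma))$, on an interval containing $[L^{-5},5\log L]$. Since $h=\gamma u$ and $1\le\gamma/\log(1+\gamma)\le1+\gamma$, Lemma 9 gives

$$
e^{-\delta/20}\int_{L^{-5}}^{5\log L}\pi_u^*(U)\,du\ \le\ \bar a(U,i)\ \le\ e^{9\delta/20}(1+\gamma)\,w(U).
$$

Conditioning on acceptance gives the upper bound:

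$$
a\le\bar a/(1-4L^{-4})\le e^{\delta/2}w\le(1+\delta)w.
$$

For the lower bound, write the integral on the left as $w(U)-b_1(U,i)$. The omitted parts of (2) are early times, late times and irregular steps. Summing over $U$ and $i\notin U$,

$$
\sum b_1\le L\cdot L^{-5}+Le^{-5\log L}+L\cdot5\log L\cdot2L^{-6}\le3L^{-4}.
$$

Let $b_2(U,i)$ be the contribution of rejected trials to $\bar a(U,i)$. A trial adds at most $L$ positions, so $\sum b_2\le4L^{-3}$. Now $a\ge\bar a-b_2$, and $b=b_1+b_2$ has total at most $5L^{-3}\le\delta/2$. ∎

**Proof of Theorem 2.** The returned schedule is separating by Lemma 9, and it has at most $R=O(\delta^{-1}\lambda\log L)$ rounds. For a fixed schedule $S$, the output law is

$$
\widetilde\nu_S(x)=\prod_r\prod_{i\in B_r}p_i(x_i\mid x_{U_r}).
$$

By convexity of KL,

$$
\mathrm{KL}(\nu\|\widetilde\nu)\le\mathbb E_S\,\mathrm{KL}(\nu\|\widetilde\nu_S)=\tau+\sum_{U,i}a(U,i)\Delta_p(U,i),\tag{6}
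$$

where $\tau=\sum_{U,i}a(U,i)H(X_i\mid X_U)-H(X)$ does not depend on $p$. By Lemma 10, the last sum in (6) is at most $(1+\delta)\mathcal E(p)$.

To bound $\tau$, let $\mu$ be $G$-Markov with $D=\mathrm{KL}(\nu\|\mu)<\infty$, and use its conditionals as the denoiser. Every separating schedule then outputs $\mu$, so the equality in (6) reads $D=\tau+\sum a\Delta_\mu$. The chain rule in a uniformly random order gives $D=\sum w\Delta_\mu$. The chain rule also gives $0\le\Delta_\mu(U,i)\le D$. Hence

$$
\tau=\sum(w-a)\Delta_\mu\le\frac\delta{20}D+\frac\delta2D\le\delta D.
$$

Take the infimum over $\mu$. ∎

## D Deferred proofs from Section 5

### D.1 Proof of Corollary 3

For $G_1$ we have $\Pr(\chi_u>n)\le Le^{-un}$, so $\lambda(G_1)\le7\log L$.

For $G_k$, put $t=1-e^{-u}$. A cluster larger than $n$ spans an interval longer than $n$ with no $k$ consecutive revealed positions. This has probability at most $L\exp(-t^k\lfloor n/k\rfloor)$. So, with probability at least $1-L^{-6}$,

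$$
\chi_u\le\min\{L,\ 8kt^{-k}\log L\}.
$$

For $u\le1$ we have $u\le2t$, which gives $u\chi_u\le2L^{1-1/k}(8k\log L)^{1/k}$. For $1<u\le7\log L$, the bound gives $u\chi_u=O_k(\log^2L)$. For larger $u$, $\Pr(\chi_u>0)\le L^{-6}$. Thus $\lambda(G_k)=O_k(L^{1-1/k}\log^{1/k}L)$ for $k\ge2$, and Theorem 2 applies.

Given the endpoints, the interior is an order-$k$ walk of length $L-2$. For an interior mask $U$ of size $m$, its weight at length $L-2$, divided by the weight of $U\cup\{1,L\}$ at length $L$, equals

$$
\frac{L(L-1)}{(m+1)(m+2)}\le\binom L2.
$$

Apply Theorem 2 to each bridge and average over the endpoints. ∎

### D.2 Typical masks

Put $y=20\sigma$. Call a mask $U\ne[L]$ of density $t=|U|/L$ *typical* if it has the following properties.

- **(T1)** For each $\ell\le L$, consider the first $b=\lfloor L/\ell\rfloor$ disjoint intervals of length $\ell$. At least $\frac12b(1-t)^\ell-y$ of them miss $U$. At most $2b(1+t\ell)(1-t)^{\ell-1}+y$ of them contain at most one point of $U$.
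- **(T2)** Every interval $J$ contains at least $t|J|/2-y$ points of $U$.
- **(T3)** At most $(k+1)(2Lt^k+y)$ intervals of length $k+1$ contain at least $k$ points of $U$. We call such intervals *dense*.

Let $Z$ be a sum of independent indicators with mean $\mu$. Bounding $\mathbb Ee^{\pm Z}$ shows that the events $Z>2\mu+y$ and $Z<\mu/2-y$ each have probability at most $e^{-y}$. Split the intervals in (T3) into $k+1$ families of disjoint intervals. Under $\Pr_t$, the three properties then follow from at most $2L^2$ such inequalities. By (3),

$$
W(\text{atypical masks})\le\eta L^{-10}.\tag{7}
$$

For parts (a) and (b), we use the instance of Lemma 7 with $\mathcal B$ the family of atypical masks, and we work outside its exceptional event.

**Proof of Theorem 4(a).** A valid output requires a separating schedule through typical masks. Let $U\subseteq U'$ be consecutive masks with densities $t,t'$, and suppose $L^{1/2}\le|U|\le L^{3/4}$. Separation gives $|U'|\le2|U|+1$, so $t'\le3t$.

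Take $\ell=\lfloor\log L/(4t)\rfloor$. For large $L$,

$$
b(1-t)^\ell\ge L^{1/4}/(2\log L)\ge8y.
$$

An interval that misses $U$ contains at most one point of $U'$. Applying (T1) to both masks gives $2(1+t'\ell)(1-t')^{\ell-1}\ge\frac14(1-t)^\ell$. Hence

$$
e^{(t'-t)\ell}\le\Big(\frac{1-t}{1-t'}\Big)^\ell\le16\log L,
$$

and so $t'/t\le1+O(\log\log L/\log L)$. The first mask of size at least $L^{1/2}$ has size at most $3L^{1/2}$. Growing from there to $L^{3/4}$ takes $\Omega(\log^2L/\log\log L)$ rounds. ∎

**Proof of Theorem 4(b).** Put $t_0=(\sigma/L)^{1/k}$ and $\kappa=23(k+1)\sigma$. In $G_k$, each cluster except the first begins immediately after $k$ revealed positions. By (T3), a typical mask of density at most $t_0$ has at most $\kappa$ clusters.

Suppose the sampler makes $T\le Lt_0/\kappa$ calls. We claim that each call contributes at most $\kappa$ draws to any valid assignment. Assume this for the earlier calls. The next context, if valid, has at most $\kappa T\le Lt_0$ positions. If it is also typical, property 2 of Lemma 7 gives the claim. If it is invalid or atypical, the call contributes nothing, by property 1.

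So no valid assignment assembled from the draws has more than $Lt_0<L$ positions. Finally, $Lt_0/\kappa=(L/\sigma)^{1-1/k}/(23(k+1))$. ∎

### D.3 Proof of Theorem 4(c)

We build a random walk from independent blocks. Each block hides a sequence of linear constraints. A query uncovers only a few of them, unless it contains a dense interval in that block.

**Parameters.** Put $Q=(L/\sigma)^{(1-1/k)/2}$, so that $Q\ge L^{1/5}\ge\sigma$ and $Lt_0=\sigma Q^2$. Let

$$
T=\lfloor c_kQ\rfloor,\qquad N=k(T+2),\qquad\ell=\lceil2(N+y)/t_0\rceil.
$$

Partition $[L]$ into $g=\lfloor L/\ell\rfloor$ intervals of length at least $\ell$, called *blocks*. Since $N+y=O_k(Q)$, we have $g=\Omega_k(\sigma Q)$. For small $c_k$,

$$
g>22(k+1)\sigma T.\tag{8}
$$

**The random instance.** Let $q=2^{2L^2}$, and identify positions with distinct elements of $\mathbb F_q$. Independently for each block $J$, draw uniform shifts $z^1,\dots,z^N\in\mathbb F_q^J$. *Layer $d$* is the set

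$$
z^d+\{(f(i))_{i\in J}:\deg f<d\}.
$$

A *codeword* consists of one word from each layer, so its *value* at a position lies in $\mathbb F_q^N$. Each block has $Z=q^{N(N+1)/2}$ codewords. Polynomial interpolation gives the following fact.

> **(K)** On any set of at most $n+1$ positions, the law of a uniform codeword depends only on $z^1,\dots,z^n$.

Put $\epsilon=\eta/(8L^2)$ and $M=\lceil Z^2\epsilon^{-4}\rceil$. A *window* is a set of $k$ consecutive positions in one block. For each window $I$, draw a table $\Phi_I$ that assigns an independent uniform codeword to each element of $[M]^I$.

Call the instance *balanced* if each codeword appears between $e^{-\epsilon}M/Z$ and $e^\epsilon M/Z$ times on each axis-parallel line of each table of its block. Each of these at most $LkM^k$ conditions fails with probability $e^{-\Omega(\sqrt M)}$. So the instance is balanced with probability at least $1/2$.

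**The target.** Suppose the instance is balanced. Independently in each block, draw a uniform codeword $Y$. Then draw $a_I$ uniformly from $\Phi_I^{-1}(Y)$, independently for each window.

The token at $i$ consists of the value $Y_i$ and the $i$-th coordinates of the tuples $a_I$ with $I\ni i$. Near block ends, pad it with independent uniform coordinates. Thus $V=\mathbb F_q^N\times[M]^k$, and $\log|V|\le L^5$ for large $L$.

Up to a constant, the probability of a sequence is a product of two kinds of factors:

- for each window, the indicator that $\Phi_I(a_I)$ has the values shown on $I$, divided by $|\Phi_I^{-1}(\Phi_I(a_I))|$;
- for consecutive windows $I,I'$ of a block, the indicator that $\Phi_I(a_I)=\Phi_{I'}(a_{I'})$.

Each factor involves at most $k+1$ consecutive tokens, so the target is an order-$k$ walk.

**The denoiser.** Let $c_J(x_U)$ count the codewords of $J$ that have the values shown on $U\cap J$ and equal $\Phi_I(a_I)$ for each window $I\subseteq U\cap J$. If $U$ is atypical or some $c_J(x_U)$ vanishes, return uniform distributions. Otherwise, for $j\in J$, return

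$$
p_j(v\mid x_U)\propto c_J(x_U,\,x_j=v),
$$

using the uniform distribution if all these counts vanish. This defines $p$ for unbalanced instances too.

On a balanced instance, $\nu(x_{U\cap J})$ is within a factor $e^{\pm2L\epsilon}$ of $c_J(x_U)$ times a constant depending only on $U$ and $J$. So $\Delta_p\le4L\epsilon$ on typical masks. The total training weight is $L$. By (7),

$$
\mathcal E(p)\le4L^2\epsilon+\eta L^{-10}\log|V|\le\eta.
$$

**What the algorithm learns.** Fix the algorithm's randomness, and treat its output as query $T+1$. Let $\mathcal T_r$ be the set of (position, value) pairs in the first $r$ queries. Put $n_r=k(r+1)$, so that $n_{T+1}=N$.

All blocks start *closed*. For $0\le r\le T$, the *view* at time $r$ records the earlier views and the following data:

- all shifts and tables of the open blocks;
- the shifts $z^1,\dots,z^{n_r}$ of each closed block;
- for each entry $\Phi_I(a)$ in a closed block, its values on $I$ and the set of pairs in $\mathcal T_r$ that it matches.

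Call query $r$ *lucky* if, in some closed block, $n_{r-1}+2$ pairs of $\mathcal T_r$ at distinct positions agree in layer $n_{r-1}+1$ with one word of that layer. We stop at the first lucky query. If query $r$ is not lucky, then

> **(∗)** every codeword of a closed block matches at most $n_{r-1}+1$ pairs of $\mathcal T_r$.

For such a query with $r\le T$, we update the blocks as follows. If its mask is atypical, or has more than $n_{r-1}+1$ positions in some closed block, then the answer is uniform and we open nothing. Otherwise, we open every block that contains a dense interval of the mask.

In the second case too, the new view determines the answer. In a block that stays closed, $U$ contains no window, and $U\cup\{j\}$ contains at most one. A count involving no window is determined by (K). A count involving one window $I\ni j$ is the indicator that $\Phi_I(a_I)$ matches the query's pairs in the block and has a given value at $j$. The view records both facts. By induction, query $r+1$ is a function of the view at time $r$.

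**A block stays closed.** Suppose a query opens some block. That block has at most $N$ revealed positions, so (T2) bounds the density of the mask by $2(N+y)/\ell\le t_0$. By (T3), the query opens at most $22(k+1)\sigma$ blocks.

By (8), some block is still closed after $T$ queries. Its length exceeds $n_T+1$. By (∗), the output is invalid unless one of the $T+1$ queries is lucky.

**Luck is unlikely.** We claim that, given the view at time $r$ and no luck so far, the unrecorded shifts are uniform.

Fix such a view. It determines the queries and the open blocks. It also certifies the absence of luck, since $n_{r'-1}+1\le n_{r'}$ for all $1\le r'\le r$. The run therefore produces this view exactly when the instance agrees with the recorded data. Given the shifts, the probability of this agreement is a product over table entries.

For an entry in a closed block, the factor is the probability that a uniform codeword has prescribed values on $I$ and matches exactly a prescribed subset of $\mathcal T_r$. By inclusion–exclusion, this is a signed sum of probabilities of having those values and matching every pair of a set $S\subseteq\mathcal T_r$.

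By (∗), the terms with $|S|>n_{r-1}+1$ vanish, whatever the unrecorded shifts are. The other terms involve at most $n_{r-1}+1+k=n_r+1$ positions. By (K), they depend only on recorded shifts. For $r=0$, only the $k$ positions of $I$ occur, and the same conclusion holds. So the likelihood of the view does not depend on the unrecorded shifts, which proves the claim.

Query $r+1$ is thus chosen while the shift of layer $n_r+1$ is uniform in every closed block. Any fixed $n_r+2$ pairs at distinct positions agree with a word of that layer with probability $1/q$. We have $|\mathcal T_{T+1}|\le L^2$. A union bound over queries, blocks and subsets bounds the probability of any luck by

$$
L^2\,2^{L^2}/q=L^2\,2^{-L^2}.
$$

Finally, average over the algorithm's randomness and condition on balance. Some balanced instance has coherence at most $2L^2\,2^{-L^2}\le2e^{-L/2}$. ∎
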